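# Global path-following with a prescribed barrier sequence: the critical exponent seven for affine monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual interior method that takes one Newton step for each term of a prescribed barrier sequence $\{\mu_k\}$ and whose only safeguard is the fraction to the boundary rule. We ask how fast $\mu_k$ may decrease when the starting point is far from a solution. For $\mu_k=k^{-a}$ and boundary fractions in a compact subinterval of $(0,1)$, the critical exponent is $a=7$. If $0<a<7$, the optimality residual tends to zero on every monotone mixed linear complementarity problem with independent free variables, from every strictly feasible point. The same holds on every strictly convex quadratic program with nonnegativity bounds, from every positive point. If $a>7$, there are linear and strictly convex quadratic programs on which the method, run with a tail of the sequence and suitable fractions tending to any given limit in $(2/3,1)$, converges to a non-optimal point.

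**Key words.** interior point methods, primal-dual methods, fraction to the boundary rule, barrier parameter, global convergence, linear complementarity problems

## 1 Introduction

Given $\Phi:\mathbb R^{n+m+n}\to\mathbb R^{n+m}$, write $w=(x,y,z)$ and $v=(x,z)$, and consider the mixed complementarity problem

$$F(w):=\begin{pmatrix}\Phi(w)\\ XZe\end{pmatrix}=0,\qquad v\ge0, \tag{1.1}$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. Put $\tilde e=(0,e)$. From a point with $v_k>0$, the basic inexact primal-dual method solves

$$F'(w_k)(w_k^+-w_k)+F(w_k)-\mu_{k+1}\tilde e=r_k \tag{1.2}$$

and sets

$$w_{k+1}=w_k+\alpha_k(w_k^+-w_k), \tag{1.3}$$

where $\alpha_k$ is the largest number in $(0,1]$ for which $v_{k+1}\ge(1-\tau_k)v_k$.

Extending [1], Armand, Benoist and Dussault [2, Theorem 5.5] proved that this method locally follows the central path $w(\cdot)$ without any proximity test. We shall use the following case of their theorem. Let $F'$ be Lipschitz continuous near a solution $w^*$ and nonsingular at $w^*$. Suppose that $\mu_k\to0$, $r_k=o(\mu_{k+1})$ and

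$$\beta\mu_k^{1+\sigma}\le\mu_{k+1}\le\beta'\mu_k,\qquad 0<1-\tau_k\le\beta''\mu_{k+1}/\mu_k, \tag{1.4}$$

with positive constants satisfying $\sigma<1$ and $\beta''<\min\{1/\beta',1/2\}$. If an iterate of sufficiently large index is close enough to $w^*$, then the unit step is eventually accepted and $w_k=w(\mu_k)+o(\mu_k)$.

A distinctive feature of this theory is that $\{\mu_k\}$ can be fixed in advance. In the experiments of [2, Section 6], on bound constrained convex quadratic programs, $\mu_k$ is instead computed from the current duality gap. Is this feedback needed far from a solution? A prescribed sequence keeps decreasing while the steps are short, so the iterates might never catch up with it. We prove two results.

* Let $\Phi$ be affine and monotone, under Assumptions 2.1–2.3 below on feasibility, the starting point and the parameters. If $\limsup k^a\mu_k>0$ for some $a<7$, then $F(w_k)\to0$ (Theorem 5.2). Neither strict complementarity nor uniqueness of the solution is needed.
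* Let $\mu_k=O(k^{-a})$ for some $a>7$, and let $\mu_{k+1}/\mu_k$ have a positive limit. Then, for suitable linear and quadratic programs and a suitable convergent sequence $\{\tau_k\}$, the exact method run with a tail of $\{\mu_k\}$ converges to a non-optimal point (Theorem 6.3). These parameters satisfy (1.4).

We do not settle the case $a=7$. Our examples use either exact solves with $\tau_k\to\tau$, or a constant $\tau$ with an arbitrarily small relative residual. We do not prove sharpness when exact solves and a constant fraction are imposed together.

Classical global analyses of long-step primal-dual methods tie $\mu_k$ to the iterates and restrict the step by a neighborhood or a potential function [8, 15]. The closest work with a prescribed barrier sequence that we know of is [6, 7]. It treats more general problems, but by primal methods with additional control of the steps. Convergence to wrong points is known for nonconvex constraints [14], for primal affine scaling [9], and for primal-dual affine scaling in semidefinite programming [10]. Primal affine scaling converges for step fractions up to $2/3$ [13]. We know of no earlier threshold on the barrier sequence for the global convergence of (1.2)–(1.3).

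The exponent has a simple origin. During a long series of steps of length about $h$, the components that stay away from the boundary follow an Euler scheme for a quadratic system. Up to order three, this scheme cannot oscillate, however irregular the steps are. At order four it can. An oscillation of size $h^4$ removes about $h^8$ per step from a product $x_iz_i$, while the barrier term adds $h\mu$. The two balance at $h\approx\mu^{1/7}$, and the method stalls only if the steps are summable.

Section 2 contains the assumptions. Section 3 shows that the method converges unless $\sum\alpha_k<\infty$. Section 4 provides the tools for counting short steps, and Section 5 deduces the convergence theorem. Section 6 constructs the counterexamples. We borrow three general ideas: comparing weighted solutions with basic solutions [12], approximating by polynomials on shrinking intervals [4], and expanding a numerical scheme over trees [3].

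## 2 Notation, assumptions and basic results

For $u=(x,z)$, $u'=(x',z')$ and $J\subset\{1,\dots,n\}$, let

$$Q_J(u)=\sum_{i\in J}x_iz_i,\qquad \langle u,u'\rangle_J=\sum_{i\in J}(x_iz_i'+z_ix_i').$$

We write $p_{k,i}=x_{k,i}z_{k,i}$, $S_{k,J}=\sum_{i\in J}p_{k,i}$ and

$$\|u\|_{k,J}^2=\sum_{i\in J}p_{k,i}\big((x_i/x_{k,i})^2+(z_i/z_{k,i})^2\big).$$

Thus $|\langle u,u'\rangle_J|\le\|u\|_{k,J}\|u'\|_{k,J}$. We omit $J$ when it contains all indices. For any sequence, $\Delta u_k=u_{k+1}-u_k$. The letters $c,C$ denote positive constants independent of the iteration number, whose values may change.

**Assumption 2.1** The map $\Phi$ is affine, $\Phi'_y$ has full column rank, and $\Phi'w=0$ implies $Q(v)\ge0$. There is $\hat w$ with $\Phi(\hat w)=0$ and $\hat v\ge0$.

**Assumption 2.2** We have $v_0>0$, and there is $c_0\ge0$ such that $\Phi'w=\Phi(w_0)$ implies $Q(v)\ge-c_0$.

**Assumption 2.3** The sequence $\{\mu_k\}$ is positive, nonincreasing and tends to zero. The $\tau_k$ lie in an interval $[\underline\tau,\bar\tau]\subset(0,1)$. The residual is $r_k=(0,r_k^c)$, with $\|r_k^c\|_\infty\le\theta\mu_{k+1}$ for some $\theta\in[0,1)$.

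Assumption 2.1 covers solvable linear and convex quadratic programs with independent equality constraints. Given $v_0>0$, Assumption 2.2 holds if $\Phi(w_0)=0$. It holds for every $v_0>0$ if $\Phi(x,z)=Ax+q-z$ with $A$ positive definite, which is the class tested in [2]. The three assumptions are in force in Sections 2–5.

Call a subspace of $\mathbb R^{2n}$ *maximal monotone* if it has dimension $n$ and $Q\ge0$ on it. This property is preserved by the *rescalings* $(x_i,z_i)\mapsto(\lambda_ix_i,z_i/\lambda_i)$, $\lambda_i>0$. Note that $Q(x,z)\ge0$ means $\|x-z\|\le\|x+z\|$. It follows that

$$\mathcal M=\{v:\Phi'w=0\text{ for some }y\}$$

is maximal monotone and that $F'(w)$ is nonsingular when $v>0$. With $\nu_k=\prod_{l<k}(1-\alpha_l)$, we have

$$\Phi(w_k)=\nu_k\Phi(w_0),\qquad v_k\in\nu_kv_0+(1-\nu_k)\hat v+\mathcal M,\qquad Q(\Delta v_k)\ge-c_0\alpha_k^2. \tag{2.1}$$

An index $i$ *blocks* step $k$ if $x_i$ or $z_i$ is multiplied by exactly $1-\tau_k$. In that case $\|\Delta v_k\|_{k,\{i\}}\ge\underline\tau\sqrt{p_{k,i}}$. Every step with $\alpha_k<1$ is blocked.

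**Lemma 2.4** *Let $b_k=\mu_{k+1}e+r_k^c$ and $\kappa=(1-\bar\tau)(1-\theta)/2$. For each index $i$, omitted from the components,*

$$p_{k+1}=(1-\alpha_k)p_k+\alpha_kb_k+\Delta x_k\Delta z_k, \tag{2.2}$$

$$p_{k+1}\ge\kappa(p_k+\alpha_k\mu_{k+1}), \tag{2.3}$$

$$4\Delta x_k\Delta z_k\le\|\Delta v_k\|_{k,\{i\}}^2+2\Delta x_k\Delta z_k=\alpha_k^2\frac{(b_k-p_k)^2}{p_k}\le\alpha_k^2\Big(\frac{4\mu_{k+1}^2}{p_k}+p_k\Big), \tag{2.4}$$

$$\|\Delta v_k\|_{k+1,\{i\}}\le C\min\{\sqrt{p_{k+1}},\|\Delta v_k\|_{k,\{i\}}\}. \tag{2.5}$$

*Proof.* The numbers $\lambda=\Delta x_k/x_k$ and $\lambda'=\Delta z_k/z_k$ are at least $-\bar\tau$, and $\lambda+\lambda'=\alpha_k(b_k/p_k-1)$. This gives (2.2) and (2.4). One of $1+\lambda$ and $1+\lambda'$ is at least $(1+\alpha_kb_k/p_k)/2$, which gives (2.3). Finally,

$$\|\Delta v_k\|_{k+1,\{i\}}^2=p_k\Big(\lambda^2\frac{1+\lambda'}{1+\lambda}+\lambda'^2\frac{1+\lambda}{1+\lambda'}\Big),$$

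and (2.5) follows because $(1+|\lambda|)/(1+\lambda)$ and $(1+|\lambda'|)/(1+\lambda')$ are bounded. □

**Lemma 2.5** *Let $\mathcal N$ be maximal monotone and let $H,L$ partition the indices. There is a set $B$, containing one coordinate of each pair $(x_i,z_i)$, $i\in L$, such that*

$$\|u\|\le C\big(\|(x+z)_H\|+\|u_B\|\big)\quad\text{for all }u=(x,z)\in\mathcal N,$$

*where $C$ depends only on $n$.*

*Proof.* We can write $\mathcal N=\{(\frac12(I+P)s,\frac12(I-P)s):s\in\mathbb R^n\}$ with $\|P\|\le1$. Each row of $I$ is the sum of the corresponding rows of $\frac12(I\pm P)$. Expand $\det I$ multilinearly in the rows indexed by $L$. One of the resulting determinants has modulus at least $2^{-n}$. Its entries are bounded by one, so Cramer's rule gives the result. □

In particular, after some exchanges $x_i\leftrightarrow z_i$, the space $\mathcal N$ is the graph of a positive semidefinite matrix. A feasible linear complementarity problem with such a matrix is solvable [5, Theorem 3.1.2]. Hence a translate of $\mathcal N$ that contains a nonnegative point contains one with $Q=0$.

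## 3 Convergence

We first show that the smallest products $p_{k,i}$ cannot keep decreasing. Fix a nonempty index set $L$ and a number $R$ with $\kappa R/2-1=2n/(1-\theta)$. Define

$$\pi_k=\min_{i\in L}p_{k,i},\qquad \Psi_k=\min_{\emptyset\ne J\subset L}R^{\,n-|J|}S_{k,J}.$$

Then $\pi_k\le\Psi_k\le R^n\pi_k$ and $\Psi_{k+1}\ge\kappa\Psi_k$.

**Lemma 3.1** *Suppose that, for some $D>0$,*

$$S_{k,L}\le D^2,\qquad Q_L(\Delta v_k)\ge-\alpha_k^2D^2-\alpha_kD\|\Delta v_k\|_{k,L}. \tag{3.1}$$

*Then, with constants independent of $D$,*

$$\|\Delta v_k\|_{k,L}\le C\alpha_k(D+\mu_{k+1}/\sqrt{\pi_k}). \tag{3.2}$$

*If moreover $\Psi_k\le c(\mu_{k+1}/D)^2$, then $\Psi_{k+1}\ge\Psi_k$, and $\Psi_{k+1}\ge(1+c)\Psi_k$ when an index of $L$ blocks the step.*

*Proof.* Summing (2.4) over $L$ and using (3.1) gives (3.2).

Write $\alpha=\alpha_k$, $\mu=\mu_{k+1}$ and $\varepsilon=D\sqrt{\Psi_k}/\mu$. We may suppose $\Psi_{k+1}<2\Psi_k$. Let $J$ attain the minimum defining $\Psi_{k+1}$. By (2.3),

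$$S_{k,J}+\alpha\mu\le(2/\kappa)R^{|J|-n}\Psi_k. \tag{3.3}$$

For $i\in L\setminus J$ we have $S_{k,J}+p_{k,i}\ge R^{|J|+1-n}\Psi_k$, so $p_{k,i}\ge(\kappa R/2-1)\alpha\mu$. Therefore (2.4) gives

$$Q_{L\setminus J}(\Delta v_k)\le\tfrac12(1-\theta)\alpha\mu+\alpha^2D^2.$$

Combining this with (2.2), (3.1) and (3.2), we obtain

$$S_{k+1,J}-S_{k,J}\ge\tfrac12(1-\theta)\alpha\mu-\alpha S_{k,J}-C\alpha^2D(D+\mu/\sqrt{\pi_k}).$$

By (3.3) and $S_{k,J}\le D\sqrt{S_{k,J}}$, the subtracted terms total at most $C(\varepsilon+\varepsilon^2)\alpha\mu$. For small $\varepsilon$ it follows that $\Psi_{k+1}\ge\Psi_k+(1-\theta)\alpha\mu/4$. If an index of $L$ blocks, then (3.2) gives $\underline\tau\sqrt{\pi_k}\le C\alpha\mu/\sqrt{\pi_k}$, so $\alpha\mu\ge c\Psi_k$. □

In the rest of this section, $L$ contains all indices and $G_k=\max\{1,c_0,S_0,\dots,S_k\}$.

**Corollary 3.2** *For all $k$,*

$$\pi_k\ge c\mu_{k+1}^2/G_k,\qquad\|\Delta v_k\|_k\le C\alpha_k\sqrt{G_k},\qquad\alpha_k\ge c\mu_{k+1}/G_k.$$

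*Proof.* By (2.1), Lemma 3.1 applies with $D^2=G_k$. The threshold $c\mu_{k+1}^2/G_k$ is nonincreasing. Below it $\Psi_k$ does not decrease, and above it $\Psi_{k+1}\ge\kappa\Psi_k$. The first bound follows by induction. The second follows from (3.2), and the third from the first two whenever the step is blocked. It is trivial when $\alpha_k=1$. □

These bounds alone would allow the gap to increase repeatedly. The following improvement excludes this.

**Lemma 3.3** *We have $\mu_{k+1}^2/\pi_k=o(G_k)$.*

*Proof.* Suppose that $\pi_N\le C\varepsilon^2$ along a subsequence of indices $N$, where $\varepsilon=\mu_{N+1}/\sqrt{G_N}$. We shall extract a limiting orbit with an infinite past and show that it cannot exist.

Put $\lambda_k=\alpha_kG_N/\mu_{N+1}$. For fixed $l\ge1$ and $k=N-l$, Corollary 3.2 and (2.3) give

$$c\varepsilon^2\le\pi_k\le C_l\varepsilon^2,\qquad\alpha_k\mu_{k+1}\le C_l\varepsilon^2,\qquad c\le\lambda_k\le C_l,\qquad\|\Delta v_k\|_k\le C_l\varepsilon.$$

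In particular $\alpha_k\to0$, and the componentwise ratios $v_{k+1}/v_k$ are bounded above and away from zero. Passing to a subsequence, let $J\neq\emptyset$ be such that $p_{N,i}/\varepsilon^2$ is bounded for $i\in J$ and tends to infinity otherwise.

Rescale so that $x_N=z_N$, and divide all variables by $\varepsilon$. For each $l$, the increments are now bounded and the pairs in $J$ stay in a compact subset of the open orthant. For $i\notin J$ the ratios tend to one, and the Newton equation gives

$$\Delta x_{k,i}+\Delta z_{k,i}=-\lambda_k\sqrt{p_{N,i}/G_N}+o(1), \tag{3.4}$$

where $p_{N,i}\le G_N$ denotes the original product. Moreover, $\Delta v_{k+1}/\lambda_{k+1}-(1-\alpha_k)\Delta v_k/\lambda_k$ belongs to the rescaled space $\mathcal M$.

Take a diagonal subsequence along which these bounded quantities converge and the rescaled spaces converge to a maximal monotone space. Let $\mathcal N$ consist of the $J$-parts of those elements of this limit space for which $x_i+z_i=0$ outside $J$. It is maximal monotone in $\mathbb R^{2|J|}$. Renumber so that $N$ becomes $0$, and keep only the pairs in $J$. By (3.4) and (2.2), we obtain positive vectors $v_k$, $k\le0$, and a fixed vector $f$ such that

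$$\Delta v_k\in-\lambda_kf+\mathcal N,\qquad Q(v_{k+1})-Q(v_k)\ge(1-\theta)\lambda_k+Q(\Delta v_k),\qquad\lambda_k\ge c. \tag{3.5}$$

Each set $v_k+\mathcal N$ contains a nonnegative point with $Q=0$. Infinitely many of these points have the same zero coordinates. Consider the polyhedron of pairs $(u,\lambda)$ such that $u\in v_0+\lambda f+\mathcal N$, $u\ge0$ and $u$ vanishes on these coordinates. It is unbounded above in $\lambda$, so it contains a ray. Thus there are $u^0,u^1\ge0$, vanishing on these coordinates, with

$$u^1\in f+\mathcal N,\qquad v_k-u^0-\ell_ku^1\in\mathcal N,$$

where $\ell_k=\ell_{k+1}+\lambda_k\to\infty$ as $k\to-\infty$.

For all sufficiently negative $k$, monotonicity gives $Q(v_k)\ge\ell_k\langle v_k,u^1\rangle$ and

$$0\le Q(\Delta v_k+\lambda_ku^1)\le Q(\Delta v_k)+\lambda_kQ(v_{k+1})/\ell_{k+1}.$$

Substitution in (3.5) yields

$$\frac{Q(v_{k+1})}{\ell_{k+1}}\ge\frac{Q(v_k)}{\ell_k}+(1-\theta)\frac{\lambda_k}{\ell_k}.$$

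The series $\sum\lambda_k/\ell_k$ diverges as $k\to-\infty$, by the Abel–Dini theorem. This contradicts $Q(v_k)>0$. □

**Theorem 3.4** *Under Assumptions 2.1–2.3, the gaps $S_k$ are bounded. If $\sum\alpha_k=\infty$, then $F(w_k)\to0$.*

*Proof.* By (2.2), (2.4) and Lemma 3.3,

$$S_{k+1}\le(1-\tfrac34\alpha_k)S_k+\alpha_k\,o(G_k).$$

Hence $S_{k+1}\le G_k$ for large $k$, and $\{G_k\}$ is bounded. If $\sum\alpha_k=\infty$, the same inequality gives $S_k\to0$, and (2.1) gives $\Phi(w_k)\to0$. □

## 4 Technical lemmas

Throughout this section we suppose that $\sum\alpha_k<\infty$. After discarding finitely many iterations and redefining $\nu_k$, we may assume that $\sum\alpha_k\le1/2$. Then $\nu_k\ge1/2$ and every step is blocked. Put $\tilde v_k=\nu_kv_0+(1-\nu_k)\hat v\ge v_0/2$. By (2.1), $\langle v_k,\tilde v_k\rangle\le S_k+Q(\tilde v_k)\le C$. Together with Section 3, this gives

$$c\mu_{k+1}^2\le p_{k,i},\,x_{k,i},\,z_{k,i}\le C,\qquad\alpha_k\ge c\mu_{k+1},\qquad\|\Delta v_k\|_k\le C\alpha_k. \tag{4.1}$$

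We use $t_k=1-\nu_k$ as a time variable, with steps $h_k=\Delta t_k=\alpha_k\nu_k$. Define

$$h_k^{(1)}=h_k,\quad h_k^{(2)}=2h_k+\frac{h_k^2}{\nu_{k+1}},\quad h_k^{(3)}=h_k^{(2)}+h_{k+1},\quad h_k^{(4)}=h_k^{(3)}+h_{k+2}.$$

For a sequence $u$, let $\partial_0u=u$ and $\partial_ju=\Delta\partial_{j-1}u/h^{(j)}$, and call $\dot u=\partial_1u$ its *velocity*. For $j\le3$, the space $\mathcal P_j=\ker\partial_{j+1}$ plays the role of the polynomials of degree at most $j$. The velocity of an element of $\mathcal P_2$ is monotone. That of an element of $\mathcal P_3$ has at most two monotone pieces.

Given a base index $\bar k$, define the commutative product

$$(u*u')_k=u_ku_k'-\nu_k\sum_{l=\bar k}^{k-1}\frac{\Delta u_l\Delta u_l'}{\nu_{l+1}},$$

with the convention $\sum_{l=\bar k}^{k-1}=-\sum_{l=k}^{\bar k-1}$ for $k<\bar k$. For a fixed pair, let bars denote values at $\bar k$. Summing (2.2) shows that it is equivalent to

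$$\bar z(x-\bar x)+\bar x(z-\bar z)+(x-\bar x)*(z-\bar z)=\bar p\Big(\frac{\nu_k}{\bar\nu}-1\Big)+\nu_k\sum_{l=\bar k}^{k-1}\frac{\alpha_lb_l}{\nu_{l+1}}. \tag{4.2}$$

**Lemma 4.1** *We have*

$$\partial_1(u*u')_k=u_k\dot u_k'+u_k'\dot u_k+\sum_{l=\bar k}^{k-1}\frac{h_l^2\dot u_l\dot u_l'}{\nu_{l+1}}, \tag{4.3}$$

$$\partial_2(u*u')_k=u_{k+1}\partial_2u_k'+u_{k+1}'\partial_2u_k+\dot u_k\dot u_k', \tag{4.4}$$

$$\partial_j(t*u)_k=t_{k+j-1}\partial_ju_k+\partial_{j-1}u_k\qquad(j=2,3,4). \tag{4.5}$$

*In particular, $\mathcal P_1*\mathcal P_2\subset\mathcal P_3$.*

*Proof.* Formula (4.3) follows from $\Delta\nu_k=-h_k$. Its difference is $u_{k+1}\Delta\dot u_k'+u_{k+1}'\Delta\dot u_k+h_k^{(2)}\dot u_k\dot u_k'$. This proves (4.4), and (4.5) for $j=2$. For $j=2,3$, the difference of the right side of (4.5) is

$$t_{k+j}\Delta\partial_ju_k+(h_{k+j-1}+h_k^{(j)})\partial_ju_k,$$

which gives the next case. The inclusion follows from the case $j=4$ and $1*u=u$. □

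Fix $\varepsilon\in(0,1/6)$ and a large integer $N$. Put $\mu=\mu_{N+1}$ and $K=\mu^{-\varepsilon}$. We write $A\lesssim A'$ if $A\le C(\log(1/\mu))^CA'$, with $C$ independent of $N$. The lemmas below will be applied a number of times bounded independently of $N$, so these constants may grow at each application.

A *run* $I$ is a set of consecutive integers. Its *steps* are the $k$ with $k,k+1\in I$, and its *duration* $d(I)$ is the sum of the corresponding $h_k$. Choose a run $I_0\subset\{0,\dots,N\}$ with $N\lesssim|I_0|$ on which $\tilde\mu\le\mu_{k+1}\le2\tilde\mu$, for some $\tilde\mu\ge\mu$. All later runs lie in $I_0$.

We shall repeatedly cut a run into subruns and keep one with the most elements. Suppose that a sequence has at most two monotone pieces and is bounded by $\mu^{-C}$, and let $\beta\ge\mu^C$. Cutting at geometric levels produces $\lesssim K$ subruns. On each, either the sequence is bounded by $\beta$ in modulus, or it keeps its sign, exceeds $\beta$ in modulus and varies by a factor of at most $1+1/K$. We call this a *fine cut with floor $\beta$*. A *dyadic cut* uses the factor $2$ and produces $\lesssim1$ subruns. When cuts for several sequences are superposed, the numbers of cut points add.

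Finally, let

$$E_j(u;I)=\min_{P\in\mathcal P_j}\ \max_{k\text{ a step of }I}|\dot u_k-\dot P_k|.$$

Bars will denote values at the first element of the run under consideration.

**Definition 4.2** Let $H$ be an index set with complement $L$, and let $V,T\in(0,1]$. Put $\sigma_i=(VT/\sqrt{\bar p_i})^{1/4}$. The quadruple $(I,H,V,T)$ is *admissible* if

(a) $d(I)\lesssim T$;

(b) $\|\dot v_k\|_{k,L}\lesssim V$ at all steps of $I$;

(c) for $i\in H$, we have $\sigma_i\lesssim K^{-2}$ and

$$E_j(x_i/\bar x_i;I)+E_j(z_i/\bar z_i;I)\lesssim\sigma_i^{j+1}/T\qquad(j=0,1,2,3).$$

By (a) and (c), the pairs in $H$ have relative variation $\lesssim K^{-2}$ on $I$. For large $N$ they therefore block no step, and moving the base index within $I$ affects only the constants in (c).

**Lemma 4.3** *Let $(I,H,V,T)$ be admissible with $V^2T\ge\tilde\mu$. There is a subrun $I'$ with $|I|\lesssim K|I'|$ such that $(I',H,V/K^3,T/K)$ satisfies (a), satisfies (c) for $j\le2$, and*

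$$\sqrt{\bar p_i}\,E_3(x_i/\bar x_i+z_i/\bar z_i;I')\lesssim V/K^3\qquad(i\in H). \tag{4.6}$$

*Proof.* Cut $I$ into $\lesssim K$ runs of duration at most $T/K$. Let $i\in H$, write $\sigma=\sigma_i$, and let $u$ be $x_i/\bar x_i$ or $z_i/\bar z_i$. By (c), $u=u_1+u_2+u_3+u_4$, where $u_j\in\mathcal P_j$ for $j\le3$ and $M_j:=\max_I|\dot u_j|\lesssim\sigma^j/T$.

Using $O(K)$ further cuts, make the oscillation of $\dot u_j$ at most $M_j/K$ for $j=2,3$. If $M_3>0$, the sequence $\partial_2u_3/M_3$ is monotone, and it is bounded by $C/\mu$ wherever it involves only steps of $I$. Apply to it a fine cut with floor $K^{-2}$.

Let $I'$ be the run kept after superposing all these cuts. Then $E_1(u_2;I')\le M_2/K$ and $E_2(u_3;I')\le CM_3/K^2$. The last bound is immediate below the floor. Above it, replacing $\partial_2u_3$ by its value of least modulus changes $\dot u_3$ by at most $1/K$ times its oscillation. Since $\sigma\lesssim K^{-2}$, we obtain

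$$E_j(u;I')\lesssim\sigma'^{\,j+1}/T'\qquad(j\le2),$$

where $\sigma'=\sigma/K$ and $T'=T/K$. This is the required part of (c).

Now take the first element of $I'$ as base index. Decompose each of $x_i/\bar x_i-1$ and $z_i/\bar z_i-1$ into three terms vanishing there: one in $\mathcal P_1$, one in $\mathcal P_2$ and a remainder. Their velocities are $\lesssim\sigma'^{\,j}/T'$ for $j=1,2,3$ respectively. In the $*$-product of the two sums, the terms of total order at most three lie in $\mathcal P_3$ by Lemma 4.1. The others have velocity $\lesssim\sigma'^{\,4}/T'$ by (4.3). The last term of (4.2) has velocity $O(\tilde\mu)$. Hence the left side of (4.6) is

$$\lesssim\sqrt{\bar p_i}\,\sigma'^{\,4}/T'+\tilde\mu/\sqrt{\bar p_i}\lesssim V/K^3+V\sigma^4\lesssim V/K^3,$$

where we used $\tilde\mu\le V^2T$. □

The next lemma transfers (4.6) to the individual components, unless a product outside $H$ is large.

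**Lemma 4.4** *Suppose that no index of $H$ blocks a step of $I$, and that for some $W\in[\mu,1/\mu]$,*

$$\sqrt{\bar p_i}\,E_3(x_i/\bar x_i+z_i/\bar z_i;I)\le W\qquad(i\in H).$$

*There is a subrun $I'$ with $|I|\lesssim|I'|$ satisfying one of the following, where bars still refer to $I$.*

(i) *At all steps of $I'$ we have $\|\dot v_k\|_{k,L}\le CW$, and for $i\in H$,*

$$\sqrt{\bar p_i}\,\big(E_3(x_i/\bar x_i;I')+E_3(z_i/\bar z_i;I')\big)\le CW.$$

(ii) *We have $\sqrt{S_{k,L}}\ge W\,d(I')>0$ for all $k\in I'$.*

*Proof.* A run with one element satisfies (i). We may therefore suppose that every run kept below has a step, so that $L\ne\emptyset$.

Rescale the pairs in $H$ so that $\bar x_i=\bar z_i$, and let $\|\cdot\|_H$ be the Euclidean norm of these coordinates. Write $\Lambda(x,z)=(x+z)_H$. By hypothesis, $\Lambda\dot v_k=\dot Y_k+\eta_k$, where the components of $Y$ lie in $\mathcal P_3$ and $\|\eta_k\|_\infty\le W$.

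*Step 1: basic solutions.* For $l\in I$, Lemma 2.5, applied after rescaling the pairs in $L$ at $v_l$, gives a set $B=B(l)$ with

$$\|u\|_H+\|u\|_{l,L}\le C(\|\Lambda u\|+\|u_B\|_{l,L})\qquad(u\in\mathcal M). \tag{4.7}$$

At most $2^n$ sets $B$ occur. For each, let $v_k^B$ be the unique point of $v_k+\mathcal M$ with $\Lambda v_k^B=\Lambda v_k$ and zero $B$-coordinates. By (2.1),

$$\dot v_k^B=M_B\Lambda\dot v_k+d_B,$$

where $d_B$ is constant and $M_Bs$ is the element of $\mathcal M$ with $\Lambda M_Bs=s$ and zero $B$-coordinates. Put $f_k^B=M_B\dot Y_k+d_B$. The components of $f^B$ are velocities of elements of $\mathcal P_3$.

For a coordinate $j$ of a pair in $L$, let $\omega_{l,j}$ be the $\|\cdot\|_{l,L}$-norm of the corresponding unit vector. By (4.1), $c\mu\le\omega_{l,j}\le C/\mu$. With (4.7), this shows that $M_B$, $v^B$ and $f^B$ are bounded by $\mu^{-C}$. Let $\beta_j^B=(\|\text{row }j\text{ of }M_B\|_1+\mu)W$. Then

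$$|\dot v_{k,j}^B-f_{k,j}^B|\le\beta_j^B,\qquad\omega_{l,j}\beta_j^{B(l)}\le CW,\qquad\|v_l^{B(l)}\|_{l,L}\le C\sqrt{S_{l,L}}. \tag{4.8}$$

Apply a dyadic cut to each such $f_j^B$, with floor $2\beta_j^B$. If $f_j^B$ is above its floor, then $v_j^B$ is monotone, with speed at least $\max|f_j^B|/4$. In that case apply a dyadic cut to $v_j^B$, with floor $\mu^2$. Also apply dyadic cuts with floor $W$ to the $H$-coordinates of all differences $f^B-f^{B'}$.

Let $I_1$ be the run kept, and let $T_1=d(I_1)$. For every step $k$ and every element $l$ of $I_1$,

$$|f_{k,j}^B|\le2\beta_j^B+4(|v_{l,j}^B|+2\mu^2)/T_1.$$

Since $\sqrt{S_{l,L}}\ge c\mu$, (4.8) gives $\|f_k^{B(l)}\|_{l,L}\le C(W+\sqrt{S_{l,L}}/T_1)$.

The vector $\dot v_k-f_k^B$ lies in $\mathcal M$ and its image under $\Lambda$ is $\eta_k$. Also $Q_L(f_k^B)=0$. Monotonicity therefore yields

$$\tfrac12\|\dot v_k-f_k^{B(l)}\|_H^2\le CW^2+Q_L(\dot v_k)+C\big(W+\sqrt{S_{l,L}}/T_1\big)\|\dot v_k\|_{l,L}. \tag{4.9}$$

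*Step 2: the alternative.* Take $l=k+1$ in (4.9). By (2.5),

$$Q_L(\Delta v_k)\ge-Ch_k^2W^2-Ch_k\big(W+\sqrt{S_{k+1,L}}/T_1\big)\sqrt{S_{k+1,L}}.$$

Since $h_k\le T_1\le1$, (2.2) shows that $U_k=S_{k,L}+W^2T_1^2$ satisfies $U_k\le(1+Ch_k/T_1)U_{k+1}$. Hence $U_k\le CU_l$ for $k\le l$ in $I_1$.

Split $I_1$ after the last element with $\sqrt{S_{k,L}}\le WT_1$, allowing either part to be empty. If the second part is the larger, it satisfies (ii). Otherwise keep the first part, on which $\sqrt{S_{k,L}}\le CWT_1$.

*Step 3: proof of (i).* On this part, (4.9) with $l=k$ gives (3.1) with $D=CW$, and every step is blocked by an index of $L$. By Lemma 3.1, $\Psi_k$ grows geometrically while it is below $c(\tilde\mu/D)^2$. By (4.1), the first such phase lasts $\lesssim1$ steps. Afterwards $\Psi_k\ge\kappa c(\tilde\mu/D)^2$.

If this initial phase takes more than half of the run, then $|I|\lesssim1$ and a single element suffices. Otherwise let $I'$ be the remainder. On $I'$, (3.2) and (2.5) give $\|\dot v_k\|_{l,L}\le CW$ for $l=k,k+1$. By (4.9),

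$$\|\dot v_k-f_k^{B(l)}\|_H\le CW\qquad(l=k,k+1).$$

Thus $\|f^{B(k)}-f^{B(k+1)}\|_H\le CW$ at step $k$, and hence at every step of $I'$, by the last dyadic cuts. Any two sets $B$ occurring on $I'$ are joined by a chain of at most $2^n$ such comparisons. A single $f^B$ therefore approximates the $H$-coordinates of $\dot v$ within $CW$ throughout $I'$. This proves (i). □

## 5 Asymptotic behavior

We can now count the steps of a stalling sequence.

**Lemma 5.1** *If $\sum\alpha_k<\infty$, then $\mu_k=O(k^{-a})$ for every $a<7$.*

*Proof.* We use the setting of Section 4. By (4.1), $(I_0,\emptyset,1,1)$ is admissible. Given an admissible quadruple $(I,H,V,T)$ with $V^2T\ge\tilde\mu$, apply Lemma 4.3, and then Lemma 4.4 with $V/K^3\le W\lesssim V/K^3$. This is allowed for large $N$, because $V\ge\sqrt\mu$ and $\varepsilon<1/6$. We obtain a run $I'$ with $|I|\lesssim K|I'|$.

In case (i), the quadruple $(I',H,V/K^3,T/K)$ is admissible. The quantity $V^2T$ has been divided by $K^7$.

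In case (ii), let $\hat T=d(I')/K^{11}\le T$. Cut $I'$ into $O(K^{11})$ runs of duration at most $\hat T$, and keep the largest, $\hat I$. At its first element, some $i\in L$ satisfies

$$\sqrt{\bar p_i}\ge W\,d(I')/\sqrt n\ge K^8V\hat T/\sqrt n.$$

We claim that $(\hat I,H\cup\{i\},V,\hat T)$ is admissible. Conditions (a) and (b) are clear. For the old indices, (c) is inherited, because $\sigma^{j+1}/T$ is proportional to $T^{(j-3)/4}$. The new index has $\sigma_i\lesssim K^{-2}$. The old bound (b) shows, by induction on the steps, that $x_i$ and $z_i$ have relative variation $\lesssim K^{-8}$ on $\hat I$. Their relative velocities are therefore $\lesssim V/\sqrt{\bar p_i}=\sigma_i^4/\hat T$, which implies (c). In this case $|I|\lesssim K^{12}|\hat I|$, and $V^2T$ has not increased.

Repeat the construction until $V^2T<\tilde\mu$. Case (ii) occurs at most $n$ times. If case (i) occurs $s$ times, then $K^{7(s-1)}\le1/\mu$. In particular, the number of repetitions is bounded independently of $N$.

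Consider a step $k$ of the final run $I$, blocked by $i\in L$. By (b), $\sqrt{p_{k,i}}\lesssim h_kV$. If $p_{k,i}\ge(1-\theta)\tilde\mu/2$, then $h_k\gtrsim\sqrt{\tilde\mu}/V\ge\sqrt T\ge T$. Otherwise (2.4) and (b) give $\tilde\mu/\sqrt{p_{k,i}}\lesssim V$, so $h_k\gtrsim\tilde\mu/V^2\ge T$. By (a), it follows that $|I|\lesssim1$. Consequently

$$N\lesssim K^{s+12n}\le\mu_{N+1}^{-1/7-(12n+1)\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the lemma follows. □

**Theorem 5.2** *Let Assumptions 2.1–2.3 hold, and suppose that $\limsup k^a\mu_k>0$ for some $a<7$. Then $F(w_k)\to0$, and the distance from $w_k$ to the solution set of (1.1) tends to zero.*

*Suppose in addition that $F'$ is nonsingular at a solution $w^*$, that $r_k=o(\mu_{k+1})$, and that (1.4) holds for large $k$. Then $\alpha_k=1$ for large $k$ and*

$$w_k=w(\mu_k)+o(\mu_k).$$

*Proof.* Lemma 5.1, with an exponent between $a$ and $7$, shows that $\sum\alpha_k=\infty$. Theorem 3.4 gives $F(w_k)\to0$. Hence the piecewise affine map $w\mapsto(\Phi(w),\min(x,z))$ tends to zero along the iterates. Its inverse is a polyhedral multifunction, and is therefore locally upper Lipschitz at zero [11]. This proves the claim on the distance.

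The solution set of an affine monotone problem is convex. If $F'(w^*)$ is nonsingular, then $w^*$ is isolated, so it is the only solution and $w_k\to w^*$. The theorem of [2] recalled in the introduction now applies. □

For example, take exact solves, $\mu_k=(k+1)^{-a}$ with $0<a<7$, and a constant fraction $\tau\in(1/2,1)$. On a strictly convex quadratic program with nonnegativity bounds and a strictly complementary solution, every positive starting point then produces iterates tangent to the central path.

## 6 Sharpness of the exponent

Let $\{\mu_k\}$ be positive, with $\mu_k=O(k^{-a})$ for some $a>7$. We shall prescribe summable steplengths and construct a problem that produces them. Choose an integer $q\ge3$ with $a(q-1)\ge7q+3$. Starting from $s_0\in(0,1/4)$, define

$$h_k=s_k^q\big(1+(-1)^ks_k\big),\quad s_{k+1}=s_k-h_k,\quad\nu_k=1+s_k,\quad t_k=-s_k,\quad\alpha_k=h_k/\nu_k.$$

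Then $s_k^{1-q}\sim(q-1)k$, so $\mu_k=O(s_k^{7q+3})$. Also $\sum_{l\ge k}s_l^d=O(s_k^{d-q+1})$ for $d\ge q$. Formulas (4.2)–(4.5) are algebraic, and we use them with the base index $\bar k=\infty$.

A *monomial* of degree $d$ is a $*$-product of $d$ copies of $s$, with any bracketing. By induction and (4.3), such a monomial satisfies

$$u=s^d+O(s^{d+q-1}),\qquad\dot u=-ds^{d-1}+O(s^{d+q-2}). \tag{6.1}$$

**Lemma 6.1** *For some integer $j$ with $q\le j\le4q+1$, a linear combination of monomials of degree at most $j$ equals $(-1)^ks_k^j(1+o(1))$.*

*Proof.* Every monomial has an asymptotic expansion, to all orders, in the terms $s_k^d$ and $(-1)^ks_k^d$. Indeed, such expansions are preserved by ordinary products, shifts and division by $\nu$. They are also preserved by tail sums of terms of order at least $q$, since, up to terms of higher order of the same kind,

$$s^d=-\frac{\Delta(s^{d-q+1})}{d-q+1},\qquad(-1)^ks^d=-\tfrac12\Delta\big((-1)^ks^d\big).$$

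Let $P_1=t$ and $P_{d+1}=t*P_d$. By (4.5), (6.1) and induction, for $1\le i\le4$ the sequence $\partial_iP_d$ vanishes if $d<i$. Otherwise it is a multiple of $t^{d-i}$ up to $O(s^{d-i+q-1})$. Thus every linear combination $P$ of the $P_d$ satisfies

$$\partial_4P=c_1+c_2s+O(s^2) \tag{6.2}$$

for some real $c_1,c_2$.

Now let $\Omega=P_2*P_2$. Since $\partial_2P_2=1$, formula (4.4) and two further differences give

$$\partial_2\Omega_k=2P_{2,k+1}+\dot P_{2,k}^2,\qquad\partial_3\Omega_k=2\dot P_{2,k+1}-\frac{(h_k^{(2)})^2}{h_k^{(3)}},$$

$$\partial_4\Omega_k=\frac1{h_k^{(4)}}\Big(2h_{k+1}^{(2)}+\frac{(h_k^{(2)})^2}{h_k^{(3)}}-\frac{(h_{k+1}^{(2)})^2}{h_{k+1}^{(3)}}\Big).$$

With $\delta=(-1)^ks_k$, the last expression is

$$\frac{4}{4+2\delta}\Big(1-\delta+\frac{(1+\delta)^2}{3+\delta}-\frac{(1-\delta)^2}{3-\delta}\Big)+O(s^2)=1-\frac7{18}\delta+O(s^2). \tag{6.3}$$

By (6.1), we can choose $P$ so that $\Omega-P$ has no nonalternating term of order at most $4q+1$. If $\Omega-P$ were $O(s^{4q+2})$, then $\partial_4(\Omega-P)$ would be $O(s^2)$, contrary to (6.2) and (6.3). Its leading term is therefore alternating, of some order $j\le4q+1$. By (6.1), $j\ge q$, and monomials of degree greater than $j$ can be omitted. □

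Let $\mathcal A$ be the free commutative nonassociative algebra, without unit, on a symbol $s$, modulo monomials of degree greater than $j$. It is finite dimensional. Given a maximal monotone $\mathcal N\subset\mathbb R^{2n}$ and $\bar v>0$, there is a unique $(\xi,\zeta)\in\mathcal A^{2n}$ whose coefficient vectors lie in $\mathcal N$ and which satisfies

$$\bar z_i\xi_i+\bar x_i\zeta_i+\xi_i*\zeta_i=\bar x_i\bar z_i\,s\qquad(1\le i\le n). \tag{6.4}$$

It is computed degree by degree and depends continuously on the data. Equation (6.4) is the formal version of (4.2) without the barrier term.

**Lemma 6.2** *One can choose $n$, $\mathcal N$ and $\bar v$ so that $\xi_1,\dots,\xi_n$ span $\mathcal A$. The space $\mathcal N$ can be taken of the form $\mathcal X\times\mathcal X^\perp$, or as the graph of a symmetric positive definite matrix.*

*Proof.* Let $\mathcal S\subset\mathcal A$ be the span of all the $\xi_i$ arising from all choices with $\mathcal N=\mathcal X\times\mathcal X^\perp$. By taking direct sums, we find a single choice whose $\xi_i$ span $\mathcal S$. Exchanging $x$ and $z$ shows that $\mathcal S$ also contains every $\zeta_i$. The choice $\mathcal X=\mathbb R$, $n=1$, shows that $s\in\mathcal S$.

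Let $u=\ell^\top\xi\in\mathcal S$. Append a pair with base point $(1,\epsilon)$, and replace $\mathcal X$ by $\{(x,\ell^\top x):x\in\mathcal X\}$. Write the new dual component as $\epsilon u'$, so that $u'\in\mathcal S$. The old equations change only in that $\zeta+\epsilon u'\ell$, instead of $\zeta$, must have coefficients in $\mathcal X^\perp$. Letting $\epsilon\to0$, degree by degree, shows that $\mathcal S$ contains the solution $u'$ of

$$u+u'+u*u'=s.$$

If $u$ is replaced by $\lambda u$, this solution is the polynomial

$$s-\lambda(u+u*s)+\lambda^2\,u*(u+u*s)-\cdots.$$

Hence $u*(u+u*s)\in\mathcal S$. By polarization, for $u,\tilde u\in\mathcal S$,

$$2\,u*\tilde u+u*(\tilde u*s)+\tilde u*(u*s)\in\mathcal S.$$

By induction, $\mathcal S$ contains every monomial up to terms of higher degree. Therefore $\mathcal S=\mathcal A$.

Finally, let $\Pi$ be the orthogonal projector onto $\mathcal X$. The graphs of $\epsilon\Pi+\epsilon^{-1}(I-\Pi)$ tend to $\mathcal X\times\mathcal X^\perp$ as $\epsilon\to0$, and spanning is an open condition. □

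**Theorem 6.3** *Let $\mu_k>0$, $\mu_k=O(k^{-a})$ with $a>7$, and $\mu_{k+1}/\mu_k\to\gamma\in(0,1]$. Let $\tau\in(1-\gamma^2/3,1)$.*

(a) *There are a linear program, an index $k_0$, a strictly feasible primal-dual point $w_{k_0}$ and fractions $\tau_k\to\tau$ such that the exact method (1.2)–(1.3), run for $k\ge k_0$, converges to a point that is not a solution.*

(b) *For every $\theta\in(0,1)$, the same holds with $\tau_k=\tau$ and suitable residuals $r_k=(0,r_k^c)$ satisfying $\|r_k^c\|_\infty\le\theta\mu_{k+1}$.*

*Both statements also hold with a strictly convex quadratic program whose only constraints are nonnegativity bounds.*

*Proof.* The function

$$\varphi(\rho)=\frac{\gamma(2\rho-1+\gamma)}{2-(1-\gamma)\rho}$$

takes the values $0$ and $\gamma^2/3$ at $\rho=(1-\gamma)/2$ and $\rho=1/(2+\gamma)$. Choose $\rho$ strictly between these points with $\varphi(\rho)=1-\tau$. Note that $\varphi(\rho)\le\gamma\rho$.

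Let $X_k^1$ equal $1$ for even $k$ and $\rho$ for odd $k$, and let $X_k^2=X_{k+1}^1$. Take $\mathcal N$, $\bar v$ and $(\xi,\zeta)$ from Lemma 6.2, and evaluate the formal monomials as sequences. By Lemma 6.1 and (6.1), there are vectors $\ell_1,\ell_2$ with

$$\ell_i^\top\xi_k=s_k^j(X_k^i+o(1)).$$

*The problem.* Add two pairs $(x^i,z^i)$, $i=1,2$, to $(x,z)$, and impose

$$x^i=\ell_i^\top(x-\bar x)+\epsilon z^i,\qquad(x-\bar x,\ z-\bar z+z^1\ell_1+z^2\ell_2)\in\mathcal N. \tag{6.5}$$

For $\epsilon=0$ and $\mathcal N=\mathcal X\times\mathcal X^\perp$, these are the primal and dual equations of the linear program

$$\min\{\bar z^\top x:\ x-\bar x\in\mathcal X,\ x^i=\ell_i^\top(x-\bar x),\ (x,x^1,x^2)\ge0\}.$$

For $\epsilon=1$ and $\mathcal N$ the graph of $A$, they say that $(z,z^1,z^2)$ is the gradient of the strictly convex function

$$\bar z^\top x+\tfrac12(x-\bar x)^\top A(x-\bar x)+\tfrac12\sum_{i=1}^2\big(x^i-\ell_i^\top(x-\bar x)\big)^2.$$

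*The orbit.* We seek a sequence satisfying (6.5) and the Newton equations with the prescribed $\alpha_k$, in the form

$$(x_k,z_k)=\bar v+(\xi_k,\zeta_k)+\chi_k,\qquad z_k^i=\omega_kZ_k^i,\qquad\omega_k=\alpha_k\mu_{k+1}/s_k^j.$$

Since $j\le4q+1$, we have $\omega_k=O(s_k^{j+1})$. Also $\omega_{k+1}/\omega_k\to\gamma$.

The Newton equation of an added pair can be written

$$z_k^i=\frac{\alpha_k\mu_{k+1}-x_k^iz_{k+1}^i}{x_{k+1}^i-(2-\alpha_k)x_k^i}. \tag{6.6}$$

If $\|\chi_k\|\le s_k^{j+1/2}$ and $Z$ is bounded, then $x_k^i=s_k^j(X_k^i+o(1))$, and (6.6) reads

$$Z_k^i=\frac{1-\gamma X_k^iZ_{k+1}^i}{X_{k+1}^i-2X_k^i}+o(1), \tag{6.7}$$

uniformly. The coefficients of $Z_{k+1}^i$ have moduli $\gamma/(2-\rho)$ and $\gamma\rho/(1-2\rho)$, both less than one. Without the error term, (6.7) has the positive periodic solution

$$\bar Z_k^i=\frac1{(1-2\rho)(2-\rho)+\gamma^2\rho}\times\begin{cases}2\rho-1+\gamma&\text{if }X_k^i=1,\\2-(1-\gamma)\rho&\text{if }X_k^i=\rho.\end{cases}$$

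Let $\mathcal K$ be the set of sequences $(\chi,Z)$, indexed by $k\ge k_0$, with $\|\chi_k\|\le s_k^{j+1/2}$ and $|Z_k^i-\bar Z_k^i|\le1$. It is convex and compact in the product topology. Define a map $(\chi,Z)\mapsto(\hat\chi,\hat Z)$ as follows. The number $\omega_k\hat Z_k^i$ is the right side of (6.6), with $x^i$ given by (6.5). The vector $\hat\chi_k$ solves the fixed nonsingular linear system

$$\hat\chi_k+(0,z_k^1\ell_1+z_k^2\ell_2)\in\mathcal N,$$

$$\bar z\hat\chi_k^x+\bar x\hat\chi_k^z=\big[\bar x\bar zs-\bar z\xi-\bar x\zeta-(\xi+\chi^x)*(\zeta+\chi^z)\big]_k-\nu_k\sum_{l\ge k}\frac{\alpha_l\mu_{l+1}}{\nu_{l+1}},$$

where the second equation is read componentwise.

Its right side is $O(s_k^{j+1})$, uniformly on $\mathcal K$. Indeed, by (6.4), the terms of the bracket without $\chi$ are monomials of degree greater than $j$. The terms linear in $\chi$ are $O(s^{j+3/2})$. The quadratic term is $O(s^{2j+2-q})$, and the last sum is $O(s^{7q+4})$.

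For large $k_0$, the map therefore sends $\mathcal K$ into itself. It is continuous by dominated convergence, so it has a fixed point by the Schauder–Tychonoff theorem. This fixed point satisfies (6.5), (6.6) and (4.2), and hence all the Newton equations. Taking upper limits of $|Z_k^i-\bar Z_k^i|$ in (6.7) shows that these differences tend to zero. After increasing $k_0$, all variables are positive.

*The steplengths.* The ratios of consecutive components of $(x_k,z_k)$ tend to one. At each step, the four ratios of the added variables are, up to $o(1)$,

$$\rho,\qquad1/\rho,\qquad\varphi(\rho),\qquad\gamma^2/\varphi(\rho).$$

The least of these is $\varphi(\rho)=1-\tau$. Define $1-\tau_k$ as the least of all the actual ratios. Then $\tau_k\to\tau$, and the fraction to the boundary rule selects exactly $\alpha_k$. The iterates converge, and their limit has gap $\bar x^\top\bar z>0$. This proves (a).

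For (b), define the $\ell_i$ with a slightly larger number $\rho'$ in place of $\rho$, but keep $\bar Z$ unchanged. At the indices where $X_k^i=\rho'$, prescribe $z_k^i=\omega_k\bar Z_k^i$ and $z_{k+1}^i=(1-\tau)z_k^i$. Then $Z_k^i-\bar Z_k^i\to0$. Solve for $\chi$ alone by the same fixed point argument. The Newton equations of the original pairs hold exactly. Those of the added pairs hold with residual $(O(\rho'-\rho)+o(1))\mu_{k+1}$, which is admissible for $\rho'$ close to $\rho$ and $k_0$ large. At each step one ratio equals $1-\tau$ and all the others are larger, so the rule again selects $\alpha_k$. □

These examples satisfy Assumptions 2.1 and 2.2, and also Assumption 2.3 when $\{\mu_k\}$ is nonincreasing. Since $1-\tau<\gamma/3$, their parameters satisfy (1.4) for large $k$. Thus the number $7$ in Theorem 5.2 cannot be increased, even among the parameter sequences allowed by the local theory of [2].
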